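# A Short Proof of the Worst-Case Bounds for Shortest-Path Labeling with $(k_1,k_2)$-Loop Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bode and Irnich ('In-Depth Analysis of Pricing Problem Relaxations for the Capacitated Arc-Routing Problem', 2012) studied labeling algorithms that forbid $k_1$-loops on one set of tasks and $k_2$-loops on another. Their main theorem bounds the length of a properly decreasing chain of intersections of self-hole sets, and hence the number of labels needed per node and resource vector, by $(k_1+k_2-1)!\,(k_1-1)!\,(k_2-1)!$. We give a proof of a few lines: each path defines one polynomial, and the polynomials along a chain are linearly independent. The argument improves the bound to $k_1!\,k_2!$. We also prove their second result, on the number of set forms in an intersection, by a direct count. Both bounds are attained when there are enough tasks and these can be performed in any loop-free order.

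*Key words:* CARP, pricing problem, loop elimination, dominance, polynomial method

## 1. Introduction

The capacitated arc-routing problem (CARP) asks for cheapest vehicle tours that together service the required edges of a street network. In branch-and-price, tours are generated by solving a shortest-path problem with resource constraints, usually relaxed so that a task may be repeated, but not too soon. Bode and Irnich (2012) needed two such restrictions at once: $k$-loop elimination on service tasks strengthens the lower bound, and 2-loop elimination on a second task set enforces branching decisions. They therefore analyzed combined $(k_1,k_2)$-loop elimination and showed that the number of labels per node and resource vector is bounded by a function of $k_1$ and $k_2$ alone.

Their proof has two stages. The first bounds the number of patterns, called set forms, that describe the extensions forbidden to all paths in a collection. It classifies set forms by type, derives a recurrence over pairs of index sets, and solves it by induction. The second stage counts how often a collection of set forms can change.

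This paper contributes a proof of the label bound that needs neither stage. The forbidden extensions of a path are the zeros of a product of linear factors, and all these products lie in a vector space of dimension $k_1!\,k_2!$. A label that is not dominated by its predecessors contributes a polynomial outside their span. This proves the theorem with a smaller bound, which cannot be improved for general networks. The result of the first stage is of independent interest, and we prove it separately without a recurrence. No external theorem is used beyond the fact that a linearly independent family is no larger than the dimension.

Section 2 reviews earlier work and introduces the notation. Section 3 states the two theorems, and Section 4 concludes. Complete proofs are given in the Appendix.

## 2. Labeling with $(k_1,k_2)$-Loop Elimination

Self-hole sets, set forms, and the dominance rule below are due to Irnich and Villeneuve (2006), who treated a single task set. To our recollection, they already conjectured the value $k!$ for the longest chain in that case. Bode and Irnich (2012) extended their arguments to two task sets. A journal treatment is (Bode and Irnich, 2014); our comparisons refer to the 2012 paper. Fluschnik *et al.* (2024) studied the single-set restriction under the name of locally rainbow walks. They encode sequences as sets of task-position pairs and apply a general theorem on representative families, which leaves at most $(e(k-1))^{k-1}$ sequences.

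The tool that we apply is classical. It is the triangular criterion for linear independence (see Babai and Frankl, 1992), and products of coordinate differences were used in this way by Lovász *et al.* (1980) to bound the product dimension of graphs. With the encoding by task-position pairs, our bound $k_1!\,k_2!$ can also be deduced from the skew two-families theorem of Alon (1985) for partitioned ground sets, whose proof uses exterior algebra. We do not rely on that theorem. An extension has only one task at each position, and for this reason counting monomials suffices.

### 2.1. Notation and Definition of Self-Hole Sets

Let $k_1\ge 2$ and $k_2\ge 1$ be integers, and let $\mathcal T^1$ and $\mathcal T^2$ be two sets of *tasks*. We identify the tasks with distinct positive integers. A path $P$, which may repeat nodes, performs a sequence $\mathcal T^h(P)$ of tasks from $\mathcal T^h$ for $h=1,2$. It is *loop-free* if equal tasks in $\mathcal T^h(P)$ are at least $k_h$ places apart, for both $h$. The value $k_2=1$ gives the case of a single task set.

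Whether a loop-free path $Q$ can be appended to $P$ without creating a loop depends only on the first $k_h-1$ tasks of $\mathcal T^h(Q)$. We therefore define the set of *positions*
$$\Lambda=\{(h,q): h\in\{1,2\},\ 1\le q\le k_h-1\},\qquad n=|\Lambda|=k_1+k_2-2 .$$
The *signature* of $Q$ is the vector $x=(x_\ell)_{\ell\in\Lambda}$ in which $x_{(h,q)}$ is the $q$th task of $\mathcal T^h(Q)$, or $0$ if there is none. Let $X$ be the set of signatures of loop-free paths.

For a position $\ell=(h,q)$, put $d_\ell=k_h-q$. Let $F_\ell(P)$ be the set of the last $d_\ell$ tasks of $\mathcal T^h(P)$, or of all its tasks if there are fewer. These are exactly the tasks that would close a loop with $P$ at position $\ell$. The *self-hole set* of $P$, which describes its forbidden extensions, is thus
$$H(P)=\{x\in X:\ x_\ell\in F_\ell(P)\text{ for some }\ell\in\Lambda\}. \tag{1}$$
We will use that
$$|F_\ell(P)|\le d_\ell,\qquad \prod_{\ell\in\Lambda}d_\ell=(k_1-1)!\,(k_2-1)!,\qquad \prod_{\ell\in\Lambda}(d_\ell+1)=k_1!\,k_2!. \tag{2}$$

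A *set form* prescribes a task at some positions and leaves the others free, written '$\cdot$'. It stands for the set of all $x\in X$ that agree with the prescribed entries.

**Example 1.** *Let $(k_1,k_2)=(3,2)$, let $\mathcal T^1(P)$ end with $(a,b)$, and let $\mathcal T^2(P)$ end with $c$. Then $F_{(1,1)}(P)=\{a,b\}$, $F_{(1,2)}(P)=\{b\}$, and $F_{(2,1)}(P)=\{c\}$, so that*
$$H(P)=(a,\cdot)(\cdot)\ \cup\ (b,\cdot)(\cdot)\ \cup\ (\cdot,b)(\cdot)\ \cup\ (\cdot,\cdot)(c).$$

### 2.2. Dominance

Consider paths $P_1,P_2,\dots$ with the same end node and resource vector, sorted by cost with ties broken in a fixed way. Write
$$I_j=H(P_1)\cap\dots\cap H(P_j).$$
If $I_j=I_{j-1}$, then every loop-free extension of $P_j$ is also a loop-free extension of an earlier path, which is no more expensive. Hence $P_j$ can be discarded, and doing so changes no other intersection. The intersections belonging to the remaining paths form a properly decreasing chain. A bound on the length of such chains is therefore a bound on the number of labels.

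## 3. Worst-Case Bounds

The upper bounds below hold in every network. For tightness we use *unrestricted instances*. In these, for each task there is a cycle through the source node that performs only this task, at zero cost and without consuming resources. Every pair of loop-free task sequences is then realized by a path ending at the source, and all these paths have the same resource vector.

### 3.1. Number of Set Forms in an Intersection

The first result is Theorem 1 of Bode and Irnich (2012).

**Theorem 1.** *Every intersection $H(P_1)\cap\dots\cap H(P_l)$ of self-hole sets is a union of at most*
$$N(k_1,k_2)=n!\prod_{\ell\in\Lambda}d_\ell=(k_1-1)!^2\,(k_2-1)!^2\binom{k_1+k_2-2}{k_1-1}$$
*set forms. In an unrestricted instance with $|\mathcal T^h|>n(k_h-1)$ for $h=1,2$, some intersection requires this many.*

The first expression explains the number: a set form can be recovered from an ordering of the $n$ positions and a choice among $d_\ell$ tasks at each position $\ell$. The underlying step, filling one free position with a forbidden task, is the one behind the earlier recurrence. We count its outcomes directly.

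### 3.2. Number of Paths with Identical Resource Vectors

The main result, Theorem 2 of Bode and Irnich (2012), bounds the length of a properly decreasing chain by
$$\alpha(k_1,k_2)=(k_1+k_2-1)\,N(k_1,k_2)=(k_1+k_2-1)!\,(k_1-1)!\,(k_2-1)!.$$
We prove it in the following stronger form.

**Theorem 2.** *If paths $P_1,\dots,P_s$ satisfy $I_1\supsetneq I_2\supsetneq\dots\supsetneq I_s$, then*
$$s\le k_1!\,k_2!\le\alpha(k_1,k_2).$$
*In an unrestricted instance with $|\mathcal T^h|\ge k_h$ for $h=1,2$, there are $k_1!\,k_2!$ paths with the same end node and resource vector that form such a chain in every order.*

The proof does not use Theorem 1. The next example shows its idea.

**Example 2.** *The set $H(P)$ of Example 1 consists of the zeros in $X$ of*
$$(x_{(1,1)}-a)\,(x_{(1,1)}-b)\,(x_{(1,2)}-b)\,(x_{(2,1)}-c).$$
*For every path, the corresponding polynomial has degree at most $2$, $1$, and $1$ in the three variables. Only $3\cdot2\cdot2=12$ monomials are available, so at most twelve such polynomials are linearly independent.*

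For the $(k,2)$-loop elimination used in the CARP, the label bound drops from $(k-1)!\,(k+1)!$ to $2\cdot k!$. Table 1 compares the values.

Table 1: Bounds on the Number of Labels per Node and Resource Vector

| | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|
| $\alpha(k,2)$ | 6 | 48 | 720 | 17,280 |
| Theorem 2 | 4 | 12 | 48 | 240 |

## 4. Conclusion

In this paper, the label bound for $(k_1,k_2)$-loop elimination was reduced to a count of monomials, and the bound on set forms to a count of orderings and choices. The dominance rule itself is unchanged, since the polynomials occur only in the analysis. For general networks, the longest properly decreasing chain has length exactly $k_1!\,k_2!$. In CARP pricing networks the branching tasks are tied to service edges. The upper bounds apply there as well, but we do not claim that they are attained.

## Appendix

### A. Proofs

The two proofs are independent of each other. Their upper bounds use only (1) and (2), so they remain valid if $X$ is replaced by any other set of vectors or if a label forgets some of its last tasks.

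**Theorem 1.** *Every intersection $I=H(P_1)\cap\dots\cap H(P_l)$ is a union of at most $n!\prod_\ell d_\ell$ set forms. This is tight in unrestricted instances with $|\mathcal T^h|>n(k_h-1)$ for $h=1,2$.*

*Proof.* Say that a set form *blocks* $P$ if at some position $\ell$ it prescribes a task from $F_\ell(P)$. Such a form is contained in $H(P)$.

For $x\in I$, build a form $\sigma(x)$ as follows. Start with all positions free and scan $j=1,\dots,l$. Whenever the current form does not block $P_j$, choose a position $\ell$ with $x_\ell\in F_\ell(P_j)$ and copy $x_\ell$ into it. This position exists because $x\in H(P_j)$, and it is still free because otherwise the form would block $P_j$. The final form agrees with $x$ and blocks every path. Thus $x\in\sigma(x)\subseteq I$, and $I$ is the union of the forms $\sigma(x)$.

During the scan, record

1. the order in which the positions are filled, completed arbitrarily to an ordering of $\Lambda$, and
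2. for each position $\ell$, the rank $p_\ell\in\{1,\dots,d_\ell\}$ of the copied task in the set $F_\ell(P_j)$ from which it came, with $p_\ell=1$ if $\ell$ stays free.

The record determines $\sigma(x)$ without knowledge of $x$: repeat the scan, and whenever the current form does not block $P_j$, fill the next position $\ell$ with the element of rank $p_\ell$ in $F_\ell(P_j)$. There are at most $n!\prod_\ell d_\ell$ records, which proves the bound.

*Tightness.* Take $n$ paths with no task in common, each performing $k_h-1$ distinct tasks from $\mathcal T^h$. At least one task of each set remains unused. An entry of a signature can be forbidden by at most one of these paths. Hence an element of $I$ is specified by matching the $n$ positions bijectively to the $n$ paths and choosing, at each position $\ell$, one of the $d_\ell$ tasks forbidden there by the matched path. Every such vector has distinct nonzero entries and so lies in $X$. Therefore $|I|=n!\prod_\ell d_\ell$.

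A nonempty set form contained in $I$ has no free position, since putting an unused task there would give a signature that belongs to the form but not to $I$. So each element of $I$ needs its own set form. □

This construction generalizes Example 3 of Bode and Irnich (2012). Their appendix takes $k_1+k_2$ paths at this point, for which the intersection is empty. The right number is $k_1+k_2-2$, as in their example.

**Theorem 2.** *If $I_1\supsetneq\dots\supsetneq I_s$, then $s\le k_1!\,k_2!\le\alpha(k_1,k_2)$. The bound $k_1!\,k_2!$ is attained in unrestricted instances with $|\mathcal T^h|\ge k_h$ for $h=1,2$, by paths with the same end node and resource vector taken in any order.*

*Proof.* For $j=1,\dots,s$, define the nonzero real polynomial
$$f_j(x)=\prod_{\ell\in\Lambda}\ \prod_{t\in F_\ell(P_j)}(x_\ell-t).$$
By (1), its zeros in $X$ are exactly the elements of $H(P_j)$. For $j\ge2$, take a point of $I_{j-1}\setminus I_j$. At this point $f_1,\dots,f_{j-1}$ vanish and $f_j$ does not, so $f_j$ is not a linear combination of its predecessors. Hence $f_1,\dots,f_s$ are linearly independent. They all have degree at most $d_\ell$ in $x_\ell$, so they lie in a space spanned by $\prod_\ell(d_\ell+1)=k_1!\,k_2!$ monomials. Thus $s\le k_1!\,k_2!$.

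The inequality $k_1!\,k_2!\le\alpha(k_1,k_2)$ is equivalent to $k_1k_2\le(k_1+k_2-1)!$. This is clear for $k_2=1$. Otherwise, $k_1$ and $k_1+k_2-1\ge k_2$ are two different factors of the factorial.

*Tightness.* Fix $k_h$ tasks from $\mathcal T^h$ for $h=1,2$. For each of the $k_1!\,k_2!$ pairs $\pi=(\pi^1,\pi^2)$ of orderings of these tasks, let $P_\pi$ be a path with $\mathcal T^h(P_\pi)=\pi^h$, and let $x^\pi$ be its signature. Then $F_{(h,q)}(P_\pi)=\{\pi^h_{q+1},\dots,\pi^h_{k_h}\}$, and so
$$x^\rho\notin H(P_\pi)\iff \rho^h_q\in\{\pi^h_1,\dots,\pi^h_q\}\ \text{ for all }(h,q)\in\Lambda\iff\rho=\pi ,$$
where the last step follows by induction on $q$. Thus $x^\pi$ lies in the self-hole set of each of these paths except $P_\pi$. In any order of the paths, every step therefore decreases the intersection properly. □

The fact that $k$ tasks under $k$-loop elimination must repeat in the same order is also used in the hardness construction of Fluschnik *et al.* (2024).
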